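\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{On the Maxwell eigenvalues of cavities\\ with given volume and perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the volume, the perimeter and any finite part of the Maxwell spectrum of a smooth cavity in $\R^3$, multiplicities included, can be prescribed simultaneously, subject only to the strict isoperimetric inequality. This freedom requires handles: we bound every eigenvalue from above in terms of volume, perimeter and genus, with optimal exponents.
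\end{abstract}

\section{Introduction}

The resonances of a region $\Omega\subset\R^3$ with perfectly conducting walls are described by the eigenvalue problem
\begin{equation}\label{pb}
\begin{cases}
\curl\curl u=\lambda u&\text{in }\Omega,\\
\dv u=0&\text{in }\Omega,\\
u\times\nu=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\nu$ is the exterior unit normal. By a \emph{cavity} we mean a bounded Lipschitz domain with connected boundary. Its \emph{genus} is the genus of the surface $\partial\Omega$, that is, the first Betti number of $\Omega$. The eigenvalues of a cavity, repeated according to multiplicity, are denoted by
$$
0<\lambda_1^\Omega\le\lambda_2^\Omega\le\dots
$$

Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} proved that $\inf\lambda_1^\Omega=0$ and $\sup\lambda_1^\Omega=+\infty$ if \emph{either} the volume $|\Omega|$ \emph{or} the perimeter $|\partial\Omega|$ is fixed. Along all their families of domains the ratio $|\partial\Omega|^3/|\Omega|^2$ diverges. Here we impose both constraints at once. We call a pair of positive numbers $(V,P)$ \emph{admissible} if $P^3>36\pi V^2$. The volume and perimeter of any cavity other than a ball form an admissible pair.

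Our main result, Theorem~\ref{thm:main}, states that for every admissible pair and all numbers $0<a_1\le\dots\le a_N$ there is a cavity of class $C^\infty$ with
\begin{equation}\label{presc}
|\Omega|=V,\qquad|\partial\Omega|=P,\qquad\lambda_j^\Omega=a_j\quad(1\le j\le N),\qquad\lambda_{N+1}^\Omega>a_N .
\end{equation}
In particular, the conclusions of \cite{klz} hold under the two constraints together, however close $P$ is to the perimeter of the ball of volume $V$.

If $a_N\le c_0(P/V)^2$, where $c_0>0$ is an absolute constant, the cavity in \eqref{presc} can be taken diffeomorphic to a ball. In general it cannot, because every cavity of genus $g$ satisfies
\begin{equation}\label{upper}
\lambda_k^\Omega\le275\max\left\{\left(\frac{2\pi|\partial\Omega|}{|\Omega|}\right)^2,\ \left(\frac{4(k+g)}{|\Omega|}\right)^{2/3}\right\},\qquad k\ge1,
\end{equation}
see Theorem~\ref{thm:upper}. The exponents in \eqref{upper} are optimal. Indeed, let $\Lambda_{k,g}(V,P)$ be the supremum of $\lambda_k^\Omega$ over the cavities of volume $V$, perimeter $P$ and genus at most $g$. For admissible pairs we obtain
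\begin{equation}\label{genuszero}
c\left[\Big(\frac PV\Big)^2+\Big(\frac kV\Big)^{2/3}\right]\le\Lambda_{k,0}(V,P)\le C\left[\Big(\frac PV\Big)^2+\Big(\frac kV\Big)^{2/3}\right]
\end{equation}
with absolute constants $c,C>0$, and
\begin{equation}\label{genuslarge}
c(V,P)\,\frac{g^{2/3}}{\log g}\le\Lambda_{1,g}(V,P)\le C(V,P)\,g^{2/3},\qquad g\ge2 .
\end{equation}
We do not determine the best constants, nor the exact logarithmic correction in \eqref{genuslarge}.

Two physical devices lie behind \eqref{presc}. A lattice of thin wires has a cut-off frequency, as described by Pendry, Holden, Stewart and Youngs \cite{pendry}. We use it to clear a long interval of the spectrum at almost no cost in volume and area. The desired eigenvalues are then inserted by tiny resonators which behave like networks of coils and capacitors.

We now fix the functional setting. Fields and functions with vanishing boundary conditions are extended by zero, and $\|\cdot\|$ stands for the $L^2$ norm or the operator norm. Let $H_0(\curl,\Omega)$ be the closure of $C_c^\infty(\Omega)^3$ in $H(\curl,\Omega)$, and let $\Pi_\Omega$ be the orthogonal projection of $L^2(\R^3)^3$ onto $\nabla H_0^1(\Omega)$. The eigenvalues of \eqref{pb} are those of the form $\|\curl u\|^2$ on
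$$
X(\Omega)=\{u\in H_0(\curl,\Omega):\dv u=0\text{ in }\Omega\}=(\Id-\Pi_\Omega)H_0(\curl,\Omega).
$$
We use the following standard facts about bounded Lipschitz domains, see \cite{abdg,mmt,weber}.
\begin{itemize}
\item[(F1)] $H_0(\curl,\Omega)$ and $H_0^1(\Omega)$ consist of the elements of $H(\curl,\R^3)$ and $H^1(\R^3)$ that vanish outside $\Omega$. The space $H_0(\curl,\Omega)\cap H(\dv,\Omega)$ is compactly embedded in $L^2$. The curl-free elements of $X(\Omega)$ are the gradients of the harmonic functions that are constant on each component of $\partial\Omega$.
\item[(F2)] For a cavity of genus $g$ there is an orthogonal decomposition $L^2(\Omega)^3=\nabla H^1(\Omega)\oplus\mathcal H\oplus\curl X(\Omega)$ with $\dim\mathcal H=g$.
\item[(F3)] If $\Omega$ is convex and $u\in H_0(\curl,\Omega)\cap H(\dv,\Omega)$, then $\int_\Omega|\nabla u|^2\le\int_\Omega(|\curl u|^2+|\dv u|^2)$.
\item[(F4)] If $\Phi$ is bi-Lipschitz, then $T_\Phi u=(D\Phi^{-T}u)\circ\Phi^{-1}$ maps $H_0(\curl,\Omega)$ and $\nabla H_0^1(\Omega)$ onto the corresponding spaces on $\Phi(\Omega)$, and $\curl T_\Phi u=(D\Phi\curl u/\det D\Phi)\circ\Phi^{-1}$. Since $X(\Omega)$ is the quotient of these two spaces, the eigenvalues change by factors controlled by the bounds on $D\Phi$ and its inverse, cf.\ \cite{dodziuk}.
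\end{itemize}

The prescription of finitely many eigenvalues goes back to Colin de Verdi\`ere \cite{cdv}. We borrow from him the use of a complete graph and of a topological argument to preserve multiplicities. The result closest to \eqref{presc} is due to Guerini \cite{guerini}, who prescribed the volume and finitely many \emph{simple} eigenvalues of the Hodge Laplacian on Euclidean domains of given topology. The perimeter is not prescribed there, and \eqref{upper} shows that it cannot be prescribed freely in a fixed topology. Jammes \cite{jammes} prescribed multiplicities for forms on closed manifolds of dimension at least six, and asked in \cite[Question~1.7]{jammes} whether topology bounds the multiplicities for coexact $1$-forms in dimension three. Theorem~\ref{thm:main} answers the analogous question for Euclidean cavities in the negative.

After \cite{klz}, Ferraresso and Provenzano \cite{ferpro} used thin domains to produce any number of small eigenvalues at fixed volume. Lamberti, Provenzano and Sempio obtained small eigenvalues by perturbing the ball, see the account in \cite[\S1.6]{hmps}. Henrot, Mazari-Fouquer, Privat and Stantejsky \cite{hmps} showed that $|\partial\Omega|\lambda_1^\Omega$ has a positive infimum among convex domains. The convex problem is not addressed here.

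\section{Cavities of given genus}

This section is devoted to \eqref{upper} and \eqref{genuszero}. The test fields have circular field lines, and a short circle placed at random seldom meets $\partial\Omega$. Averaging over a family of test functions is familiar from the Neumann problem, see \cite{kroger}.

\begin{Thm}\label{thm:upper}
Inequality \eqref{upper} holds for every cavity $\Omega$ of genus $g$.
\end{Thm}

\begin{proof}
Put $V=|\Omega|$, $P=|\partial\Omega|$ and
$$
\ell=\min\left\{\frac V{2\pi P},\ \Big(\frac V{4(k+g)}\Big)^{1/3}\right\}.
$$
Let $j_{1,1}$ be the first positive zero of the Bessel function $J_1$. In cylindrical coordinates $(\rho,\theta,x_3)$, let $h$ be the multiple with $\|h\|=1$ of the field
$$
J_1(2j_{1,1}\rho/\ell)\cos(\pi x_3/\ell)\,e_\theta\qquad(\rho<\ell/2,\ |x_3|<\ell/2),
$$
extended by zero. It is Lipschitz and divergence free, and $\|\curl h\|^2=\kappa\ell^{-2}$ with $\kappa=4j_{1,1}^2+\pi^2<68.7$. Its field line $\gamma_x$ through $x$ is a circle of length at most $\pi\ell$.

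Set $h_y=h(\cdot-y)$, and let $O_y$ be the union of the field lines of $h_y$ that lie entirely in $\Omega$. Integrating along each circle, first for smooth $f$ and then by density, we get
\begin{equation}\label{circles}
\int_{O_y}h_y\cdot\nabla f=0\qquad\text{for all }f\in H^1(\Omega).
\end{equation}
Define
$$
\alpha(y)=\int_{O_y}|h_y|^2\le1,\qquad\beta(y)=\frac{\ell^2}\kappa\int_\Omega|\curl h_y|^2 .
$$
By Fubini's theorem, $\int_{\R^3}\beta=V$. If $y+x\in\Omega$ but $y+\gamma_x\not\subset\Omega$, then $y\in\partial\Omega-\gamma_x$. By the area formula, the latter set has volume at most $\pi\ell P\le V/2$. Hence
$$
\int_{\R^3}\alpha=\int|h(x)|^2\,\big|\{y:y+\gamma_x\subset\Omega\}\big|\,dx\ge\frac V2 .
$$
Thus $\int(\alpha-\beta/4)\ge V/4$, and the set $\{\beta<4\alpha\}$ has volume at least $V/4\ge(k+g)\ell^3$. It therefore contains $k+g$ points $y_1,\dots,y_{k+g}$ of a suitable translate of the lattice $\ell\mathbb Z^3$. The supports of the fields $h_{y_i}$ do not overlap.

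Let $(u_j)$ be an orthonormal basis of eigenfields of \eqref{pb}. The fields $w_j=(\lambda_j^\Omega)^{-1/2}\curl u_j$ form an orthonormal basis of $\curl X(\Omega)$. Choose $H=\sum c_ih_{y_i}$, with $c\ne0$, orthogonal in $L^2(\Omega)^3$ to $\mathcal H$ and to $w_1,\dots,w_{k-1}$. By \eqref{circles} and (F2),
\begin{align*}
\sum_ic_i^2\alpha(y_i)&\le\inf_{f\in H^1(\Omega)}\int_\Omega|H-\nabla f|^2=\sum_{j\ge k}\langle H,w_j\rangle^2=\sum_{j\ge k}\frac{\langle\curl H,u_j\rangle^2}{\lambda_j^\Omega}\\
&\le\frac\kappa{\ell^2\lambda_k^\Omega}\sum_ic_i^2\beta(y_i)\le\frac{4\kappa}{\ell^2\lambda_k^\Omega}\sum_ic_i^2\alpha(y_i).
\end{align*}
Since all $\alpha(y_i)$ are positive, $\lambda_k^\Omega\le4\kappa\ell^{-2}$.
\end{proof}

The lower bound in \eqref{genuszero} is provided by spheroids.

\begin{Pro}\label{pro:spheroid}
There is an absolute constant $c_0>0$ such that, for every admissible pair, some non-spherical spheroid $D$ of volume $V$ and perimeter $P$ satisfies
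$$
\lambda_k^D>c_0\big[(P/V)^2+(k/V)^{2/3}\big]\qquad\text{for all }k\ge1.
$$
\end{Pro}

\begin{proof}
The isoperimetric ratio of the spheroid with semi-axes $ta,a,a$ is continuous in $t$, equals $36\pi$ at $t=1$ and diverges as $t\to\infty$. So both constraints hold for some $t>1$ and $a>0$. We have $3V=\int_{\partial D}x\cdot\nu\ge aP$. For a convex domain, $\lambda_1$ is at least an absolute constant times the inverse square of the middle axis of the John ellipsoid, see \cite[Thm.~1.1]{savo} and \cite{klz}. Hence $\lambda_1^D\ge ca^{-2}\ge c(P/3V)^2$.

Let $\ell=(49V/k)^{1/3}$. If $\ell>a$, then $\lambda_k^D\ge\lambda_1^D\ge c\ell^{-2}$. If $\ell\le a$, a cubic grid of step $\ell$ cuts $D$ into at most $64ta^3/\ell^3\le16V/\ell^3<k/3$ convex pieces. Some non-zero combination of the first $k$ eigenfields then has zero mean on every piece. On a convex set of diameter $d$, functions of zero mean satisfy $\|f\|\le(d/\pi)\|\nabla f\|$, see \cite{payne,bebendorf}. Together with (F3) this gives $\lambda_k^D\ge\pi^2/(3\ell^2)$.
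\end{proof}

\section{Wire lattices}

We now make $\lambda_1$ large while keeping both constraints. For later use, we say that a cavity $D$ has an \emph{ellipsoidal patch} if there are an open solid ellipsoid $\mathcal E\supset D$, not a ball, and a ball $B$ centred on $\partial\mathcal E$, such that $D\cap B=\mathcal E\cap B$.

For $n\in\mathbb N$ and $0<r\le1/4$, put $I_r=\{t\in\R:\dist(t,\mathbb Z)\le r\}$. Let $W_r$ be the set of points of $\R^3$ with at least two coordinates in $I_r$, and let
$$
D_{n,r}=(0,n)^3\setminus W_r .
$$
This is a polyhedral cavity. It retracts onto the grid graph with $n^3$ vertices, so its genus is $2n^3-3n^2+1$. The next theorem rests on Lemma~\ref{lem:lattice}, which is proved after it.

\begin{Thm}\label{thm:lattice}
Let $(V,P)$ be admissible. For all large $n$ there is a cavity $D$ with an ellipsoidal patch and genus at most $2n^3$ such that
$$
|D|=V,\qquad|\partial D|=P,\qquad\lambda_1^D\ge c(V,P)\frac{n^2}{\log n}.
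$$
\end{Thm}

\begin{proof}
Let $Q=(-1,1)^3$, and let $D_n\subset Q$ be the rescaled and translated copy of $D_{n,r}$ with $r=n^{-2}$. By Lemma~\ref{lem:lattice}, $\lambda_1^{D_n}\ge cn^2/\log n$. Moreover $|Q\setminus D_n|=O(r^2)$, and the symmetric difference of $\partial D_n$ and $\partial Q$ has area $O(nr)=O(1/n)$.

The map $\Psi(x)=x/\sqrt{\eta^2+|x|^2}$ is a diffeomorphism of $\R^3$ onto the unit ball, and
$$
\Psi(Q)=\{y:|y|^2+\eta^2y_i^2<1\text{ for }i=1,2,3\}.
$$
This convex set tends to the unit ball as $\eta\to0$. Fix $\eta>0$ so that its isoperimetric ratio is less than $P^3/V^2$. Put $\Psi_t=\operatorname{diag}(t,1,1)\circ\Psi$, and fix $t_1>1$ so that the ratio of $\Psi_{t_1}(Q)$ exceeds $P^3/V^2$.

For large $n$ the same two inequalities hold with $D_n$ in place of $Q$. Hence the ratio of $\Psi_t(D_n)$ equals $P^3/V^2$ for some $t\in[1,t_1]$. A dilation by a factor bounded above and below independently of $n$ yields a cavity $D$ satisfying both constraints. The eigenvalue bound follows from (F4). The image of the ellipsoid $\{|y|^2+\eta^2y_3^2<1\}$ provides the patch.
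\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lattice}, with Proposition~\ref{pro:spheroid} for small $g$, prove \eqref{genuslarge}.

We shall use twice the following estimate. If $\omega$ is a fixed square or disk and $\omega'\subset\omega$ has area at most $1/4$, then
\begin{equation}\label{log}
\|f\|^2_{L^2(\omega')}\le C|\omega'|\log(1/|\omega'|)\,\|f\|^2_{H^1(\omega)} .
\end{equation}
It follows from H\"older's inequality and the Sobolev inequality $\|f\|_{L^q(\omega)}\le C\sqrt q\,\|f\|_{H^1(\omega)}$ with $q=2\log(1/|\omega'|)$.

\begin{Lem}\label{lem:lattice}
There is an absolute constant $c>0$ such that $\lambda_1^{D_{n,r}}\ge c/\log(1/r)$.
\end{Lem}

\begin{proof}
We first build an operator which extends functions from the wires. Let $I=I_r\cap[0,1]$. For $f$ on $(0,1)$, let $f_0$ be the affine function with the same means as $f$ on $[0,r]$ and on $[1-r,1]$, and put $f_1=f-f_0$. Define $Lf=f_0+\tilde f_1$, where $\tilde f_1=f_1$ on $I$,
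$$
\tilde f_1(t)=(2-t/r)f_1(2r-t)\quad\text{on }[r,2r],
$$
symmetrically on $[1-2r,1-r]$, and $\tilde f_1=0$ in between. Then $Lf=f$ on $I$, and $L$ fixes affine functions. Since $f_1$ has zero mean on both components of $I$, the Poincar\'e inequality gives $\|\tilde f_1'\|\le C\|f_1'\|_{L^2(I)}$. The two means of $f$ are bounded by $r^{-1/2}\|f\|_{L^2(I)}$ and also by $C\|f\|_{H^1(0,1)}$. Therefore
\begin{gather}
\|Lf\|_{L^2(0,1)}\le Cr^{-1/2}\|f\|_{L^2(I)},\qquad\|Lf\|_{H^1(0,1)}\le Cr^{-1/2}\|f\|_{H^1(I)},\label{L1}\\
\|Lf\|_{H^1(0,1)}\le C\|f\|_{H^1(0,1)}.\label{L2}
\end{gather}

Let $Q=(0,n)^3$, and let $L_i$ act as $L$ in the variable $x_i$ on each unit interval. The operators $L_i$ preserve $H_0^1(Q)$ and commute with one another, and $L_i$ commutes with $\partial_j$ for $j\ne i$. As in blending interpolation \cite{gordon}, put
$$
\mathbb L=L_1L_2+L_1L_3+L_2L_3-2L_1L_2L_3 .
$$
This operator acts cell by cell and fixes affine functions. Moreover $\mathbb Lq=q$ on $W_r$: for instance, where $x_1,x_2\in I_r$ we have $\mathbb Lq=q+2L_3q-2L_3q$.

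Let $Y$ be a unit cell and $F=Y\cap W_r$ its frame of twelve bars. By \eqref{L1}, $\|L_iL_jq\|_{H^1(Y)}\le Cr^{-1}\|q\|_{H^1(F)}$ for $i\ne j$. By \eqref{L2}, $\|\partial_1L_1L_2L_3q\|_{L^2(Y)}\le C\|L_2L_3q\|_{H^1(Y)}$, and likewise for $\partial_2$ and $\partial_3$. The Poincar\'e constant of $F$ is bounded independently of $r$. Indeed, this is true for each bar, each bar has volume $r^2$, and the means of $q$ over a bar and over the cube of side $r$ at either of its ends differ by at most $r^{-1}\|\nabla q\|_{L^2(F)}$. Subtracting a constant from $q$, we conclude that
\begin{equation}\label{ext}
\|\nabla\mathbb Lq\|_{L^2(Y)}\le Cr^{-1}\|\nabla q\|_{L^2(F)} .
\end{equation}

Now let $u\in X(D_{n,r})$ and write $u=A+\nabla f$ with $A\in X(Q)$ and $f\in H_0^1(Q)$. By (F3), $\|\nabla A\|_{L^2(Q)}\le\|\curl u\|$. Since $f-\mathbb Lf\in H_0^1(D_{n,r})$,
$$
\|u\|\le\|u-\nabla(f-\mathbb Lf)\|=\|A+\nabla\mathbb Lf\| .
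$$
On a cell $Y$, let $\bar A$ be the mean of $A$ and put $q=f+\bar A\cdot x$. Then $A+\nabla\mathbb Lf=A-\bar A+\nabla\mathbb Lq$ on $Y$. On $F$ we have $u=0$, hence $\nabla q=\bar A-A$. Using \eqref{ext}, and then \eqref{log} on the cross-sections of the bars, we obtain
\begin{align*}
\|A+\nabla\mathbb Lf\|^2_{L^2(Y)}&\le C\|\nabla A\|^2_{L^2(Y)}+Cr^{-2}\|A-\bar A\|^2_{L^2(F)}\\
&\le C\log(1/r)\|\nabla A\|^2_{L^2(Y)} .
\end{align*}
Summing over the cells gives $\|u\|^2\le C\log(1/r)\|\curl u\|^2$.
\end{proof}

\section{Cavities with resonators}

To obtain \eqref{presc} we attach small resonators to the cavities of the previous sections. Let $\Omega$ be a cavity, or a finite disjoint union of cavities, with orthonormal eigenfields $u_j$. We associate with it a compact operator on $L^2(\R^3)^3$ and a compact subset of that space:
$$
S_\Omega=\sum_j\frac{\langle\,\cdot\,,u_j\rangle}{\lambda_j^\Omega}\,u_j,\qquad\B_\Omega=\{u\in X(\Omega):\|\curl u\|\le1\}.
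$$
They are related by
\begin{equation}\label{support}
\langle S_\Omega w,w\rangle=\max_{u\in\B_\Omega}\langle w,u\rangle^2 .
\end{equation}
Thus convergence of the sets $\B_\Omega$ in the Hausdorff distance implies norm convergence of the operators $S_\Omega$.

By a \emph{family of deformations} we mean smooth diffeomorphisms $\Phi_p$ of $\R^3$, equal to the identity outside a fixed compact set, which depend continuously in $C^1$ on a parameter $p$ in a compact metric space. The proof of the main theorem uses Lemmas~\ref{lem:res} and~\ref{lem:pert}, stated and proved afterwards.

\begin{Thm}\label{thm:main}
Let $(V,P)$ be admissible and let $0<a_1\le\dots\le a_N$. Then there is a cavity $\Omega$ of class $C^\infty$ satisfying \eqref{presc}. If $a_N\le c_0(P/V)^2$, it can be chosen diffeomorphic to a ball.
\end{Thm}

\begin{proof}
Let $b_1,\dots,b_q$ be the distinct values of $1/a_j$, and let $m_1,\dots,m_q$ be their multiplicities.

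\emph{Step 1: the base.} By Theorem~\ref{thm:lattice} there is a cavity $D$ with an ellipsoidal patch $(\mathcal E,B)$ such that $|D|=V$, $|\partial D|=P$ and $\lambda_1^D>a_N$. If $a_N\le c_0(P/V)^2$, we take for $D$ the spheroid of Proposition~\ref{pro:spheroid}.

Fix a smaller ball $B'$ concentric with $B$, and distinct points $z_1,\dots,z_q$ of $\partial\mathcal E\cap B\setminus\overline{B'}$. By analyticity, the mean curvature of $\partial\mathcal E$ is not constant in $B'$. So the first variations of volume and perimeter are linearly independent on $C_c^\infty(B')^3$. We can therefore find $\xi_1,\xi_2\in C_c^\infty(B')^3$ such that $\Theta_s=\Id+s_1\xi_1+s_2\xi_2$ satisfies
\begin{equation}\label{vp}
\big(|\Theta_s(D)|,|\partial\Theta_s(D)|\big)=(V,P)+s+o(|s|)\qquad\text{as }s\to0\text{ in }\R^2 .
\end{equation}
Fix $0<\varrho\le1/(2N+2)$ so small that the following hold:
\begin{itemize}
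\item for $|s|\le\varrho$, the map $\Theta_s$ is a diffeomorphism and the remainder in \eqref{vp} is at most $\varrho/2$;
\item the intervals $\Delta_i=[(1-2\varrho)b_i,(1+2\varrho)b_i]$ are disjoint and lie strictly above $b_*:=\sup_{|s|\le\varrho}\|S_{\Theta_s(D)}\|$.
\end{itemize}
The second condition can be met by Lemma~\ref{lem:pert}(a), since $\|S_D\|<1/a_N$. Let $\mathcal P$ be the compact convex set of all $p=(s,M_1,\dots,M_q)$, where $|s|\le\varrho$ and $M_i$ is a symmetric $m_i\times m_i$ matrix with $\|M_i-\Id\|\le\varrho$.

\emph{Step 2: attaching the resonators.} Let $\varepsilon>0$ be small. For each $i$, apply Lemma~\ref{lem:res} with the data $m_i,b_i,\varepsilon$. Place the resulting cuboid $Q_i$, with its cavity $R_i$, on the outer side of the tangent plane to $\mathcal E$ at $z_i$, so that the centre of its distinguished face is $z_i$. The sets $\overline{Q_i}$ are disjoint from one another and from $\overline{B'}$, and $\overline{Q_i}\cap\overline{\mathcal E}=\{z_i\}$.

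Composing $\Theta_s$ with the deformations of the resonators, we obtain a family of deformations $\Phi_p$, $p\in\mathcal P$, equal to the identity near the points $z_i$. Let $J_i=J_i(p)$ be the isometries given by Lemma~\ref{lem:res}, and put
$$
S^0(p)=S_{\Theta_s(D)}+\sum_{i=1}^qb_iJ_iM_iJ_i^* .
$$
The summands act on mutually orthogonal subspaces. For $\Omega_0=D\cup R_1\cup\dots\cup R_q$ we have $\|S_{\Phi_p(\Omega_0)}-S^0(p)\|<\varepsilon$.

For small $\delta$, the sphere $\partial B(z_i,\delta)$ cuts $\partial D$ and $\partial R_i$ transversally along two disjoint closed curves. Hence $\Omega_0\cup\bigcup_iB(z_i,\delta)$ is a cavity. Its boundary is the connected sum of $\partial D$ with $q$ spheres, and the added balls change volume and perimeter by $O(\delta^2)$. By Lemma~\ref{lem:pert}(b) and (c), there is a smooth cavity $\Omega'$ with the genus of $D$ such that, writing $\Omega_p=\Phi_p(\Omega')$,
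\begin{equation}\label{close}
\|S_{\Omega_p}-S^0(p)\|+\big||\Omega_p|-|\Theta_s(D)|\big|+\big||\partial\Omega_p|-|\partial\Theta_s(D)|\big|=O(\varepsilon).
\end{equation}
Here and below, $O(\varepsilon)$ is uniform in $p\in\mathcal P$.

\emph{Step 3: the choice of $p$.} The spectrum of $S^0(p)$ is contained in the union of $[0,b_*]$ and the intervals $[(1-\varrho)b_i,(1+\varrho)b_i]$. Its spectral projection for $\Delta_i$ is $J_iJ_i^*$. Let $E_i(p)$ be the spectral projection of $S_{\Omega_p}$ for $\Delta_i$. Integrate the resolvents over the circle with diameter $\Delta_i$. By \eqref{close} and Lemma~\ref{lem:pert}(a), $E_i$ is continuous in $p$ and $E_i=J_iJ_i^*+O(\varepsilon)$. Thus
$$
\tilde J_i=E_iJ_i(J_i^*E_iJ_i)^{-1/2}=J_i+O(\varepsilon)
$$
is an isometry of $\R^{m_i}$ onto the range of $E_i$. The symmetric matrix $\tilde M_i(p)=b_i^{-1}\tilde J_i^*S_{\Omega_p}\tilde J_i$ is continuous in $p$ and equals $M_i+O(\varepsilon)$. Define
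$$
\mathcal F(p)=\big((|\Omega_p|-V,\,|\partial\Omega_p|-P),\ \tilde M_1(p),\dots,\tilde M_q(p)\big),
$$
and let $p_0=(0,\Id,\dots,\Id)$ be the centre of $\mathcal P$.

For small $\varepsilon$, each of the $q+1$ components of $p-\mathcal F(p)$ has norm at most $\varrho$. So $p\mapsto p_0+p-\mathcal F(p)$ maps $\mathcal P$ continuously into itself, and Brouwer's theorem yields $p$ with $\mathcal F(p)=p_0$. The cavity $\Omega_p$ has volume $V$ and perimeter $P$. The spectrum of $S_{\Omega_p}$ in $\Delta_i$ consists of $b_i$ with multiplicity $m_i$, and the rest of the spectrum lies below $b_*+O(\varepsilon)<1/a_N$. This is \eqref{presc}.

If $D$ is a spheroid, then $\partial\Omega_p$ is a smooth embedded sphere, and $\Omega_p$ is diffeomorphic to a ball by Alexander's theorem.
\end{proof}

\begin{Rem}
If only one of $V$ and $P$ is given, as in \cite{klz}, the other can be chosen so that the pair is admissible and $a_N\le c_0(P/V)^2$. Under a single constraint, every finite list is therefore realized by a smooth domain diffeomorphic to a ball. Under both constraints, no list with $a_1>275(2\pi P/V)^2$ is realized by such a domain, by Theorem~\ref{thm:upper}.
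\end{Rem}

The resonator consists of $m+1$ conductors in a box. Any two of them form a capacitor, and each is grounded through a thin wire.

\begin{Lem}\label{lem:res}
Let $m\ge1$ and $b,\varepsilon>0$. Let $M$ range over the symmetric $m\times m$ matrices with $\|M-\Id\|\le1/(2m+2)$. Then there exist:
\begin{itemize}
\item an open cuboid $Q$ of diameter less than $\varepsilon$, and a cavity $R\subset Q$ of genus zero which coincides with $Q$ near the centre of a distinguished face;
\item a family of deformations $\Phi_M$ equal to the identity outside a compact subset of $Q$;
\item linear isometries $J_M:\R^m\to L^2(Q)^3$ depending continuously on $M$;
\end{itemize}
such that, for all $M$,
$$
|\partial\Phi_M(R)|<\varepsilon,\qquad\|S_{\Phi_M(R)}-b\,J_MMJ_M^*\|<\varepsilon .
$$
\end{Lem}

\begin{proof}
We work at unit scale and shrink the construction at the end.

\emph{Step 1: the capacitors.} Let $n=m+1$, and let $\iota$ be an isometry of $\R^m$ onto the orthogonal complement of $\mathbf 1=(1,\dots,1)$ in $\R^n$. The matrix $\iota M\iota^*$ has zero row sums, and the off-diagonal entries of $\iota\iota^*$ equal $-1/n$. Hence
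$$
\langle\iota M\iota^*v,v\rangle=\sum_{i<j}t_{ij}(v_i-v_j)^2,\qquad t_{ij}=-(\iota M\iota^*)_{ij}\in\Big[\frac1{2n},\frac3{2n}\Big].
$$
For small $\sigma>0$ put $d_{ij}=\sigma/t_{ij}$ for $i<j$, and $d_{ii}=0$. In $Q=(-1,4n+5)^2\times(0,5)$ consider, for $1\le i\le j\le n$, the bars and studs
\begin{align*}
B_i^-&=[0,4n+4]\times[4i-1,4i+1]\times[1,2],\\
B_i^+&=[4i-1,4i+1]\times[0,4n+4]\times[3,4],\\
\Sigma_{ij}&=\omega_{ij}\times[2,3-d_{ij}],\qquad\omega_{ij}=(4j,4i)+[-\tfrac12,\tfrac12]^2 .
\end{align*}
The conductors $K_i=B_i^-\cup B_i^+\cup\bigcup_{j\ge i}\Sigma_{ij}$ are disjoint Lipschitz polyhedra, each homeomorphic to a ball. Let $R_0=Q\setminus\bigcup_iK_i$. Only the heights of the studs depend on $M$. So $R_0$ is obtained from the domain with $M=\Id$ by a family of deformations $\Phi_M$ which move points vertically near the tops of the studs.

For $v\in\R^n$, let $U_v$ be harmonic in $R_0$, equal to $v_i$ on $K_i$ and to $0$ outside $Q$. Put $Gv=\nabla U_v$. Pulling the Dirichlet problem back by $\Phi_M$ shows that $G:\R^n\to L^2(Q)^3$ is continuous in $M$. We claim that, uniformly in $M$,
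\begin{equation}\label{cap}
\|Gv\|^2=\sum_{i<j}\frac{(v_i-v_j)^2}{d_{ij}}+O\big(|v|^2\log(1/\sigma)\big).
\end{equation}
The lower bound follows by integrating $|\partial_3U_v|^2$ over the gaps above the studs. For the upper bound we use Dirichlet's principle. Write $x=(x',x_3)$. For $i<j$, in the $2\times2\times1$ box between $B_i^-$ and $B_j^+$ take the function
$$
v_j+(v_i-v_j)\min\Big\{1,\frac{3-x_3}{h(x')}\Big\},\qquad h(x')=\min\{1,d_{ij}+2\dist(x',\omega_{ij})\}.
$$
It equals $v_i$ on $\Sigma_{ij}$, and its energy is $(v_i-v_j)^2(d_{ij}^{-1}+O(\log(1/\sigma)))$. Its values on the boundary of the box do not depend on $\sigma$ or $M$. It can thus be continued outside these boxes, with the required boundary values, with energy $O(|v|^2)$. This proves \eqref{cap}.

Put $G_1=\sqrt\sigma\,G\iota$. By \eqref{cap}, $G_1^*G_1\to M$ and $\sqrt\sigma\,G\mathbf 1\to0$ as $\sigma\to0$, uniformly in $M$. The map $J_M=G_1(G_1^*G_1)^{-1/2}$ is an isometry, and $G_1G_1^*=J_M(G_1^*G_1)J_M^*$. We can therefore fix $\sigma$ so that
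\begin{equation}\label{GG}
\|\sigma GG^*-J_MMJ_M^*\|<\frac\varepsilon{2b}\qquad\text{for all }M .
\end{equation}
From now on, constants may depend on $m$ and $\sigma$, but not on $M$ or on the radius $r$ introduced next.

\emph{Step 2: the wires.} Let $Z_i$ and $W_i$ be the cylinders with axis $\{(2,4i)\}\times[0,1]$ and radii $1/2$ and $r<1/4$, the latter taken closed. Their bases lie on the floor of $Q$ and on the bottom of $B_i^-$. Then $R_r=R_0\setminus\bigcup_iW_i$ is a cavity of genus zero, because its boundary is a connected sum of spheres. It coincides with $Q$ near the top face. Set
$$
\mu=\frac1{2\pi}\log\frac1{2r}.
$$
We shall show that the Hausdorff distance between $\mu^{-1/2}\B_{R_r}$ and $\{Gv:|v|\le1\}$ is $O(\mu^{-1/2})$ as $r\to0$.

Let $\rho$ be the distance from the axis of $Z_i$. Define $\theta_i=\min\{1,\log(2\rho)/\log(2r)\}$ in $Z_i$, and $\theta_i=0$ elsewhere. Then
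\begin{equation}\label{theta}
\int_{Z_i}|\nabla\theta_i|^2=\mu^{-1},\qquad\int_{Z_i}\theta_i^2\le C\mu^{-2}.
\end{equation}
The function $U_v-v_ix_3$ is harmonic in the coaxial cylinder of radius $1$ and vanishes on its bases. By the maximum principle and reflection, $|U_v|+|\nabla U_v|\le C|v|$ in $Z_i$.

Given $v$ with $|v|\le1$, consider
$$
u=\nabla\Big(U_v-\sum_i\theta_i\,(U_v-v_ix_3)\Big)-\sum_iv_i\theta_ie_3 .
$$
The function in parentheses is in $H^1(\R^3)$, the fields $\theta_ie_3$ are in $H(\curl,\R^3)$, and $u=0$ outside $R_r$. So $u\in H_0(\curl,R_r)$. By \eqref{theta}, $\|\curl u\|^2=|v|^2/\mu$ and $\|u-Gv\|\le C\mu^{-1/2}$. Since $\Pi_{R_r}Gv=0$, the element $(\Id-\Pi_{R_r})u$ of $\mu^{-1/2}\B_{R_r}$ lies within $C\mu^{-1/2}$ of $Gv$.

Conversely, let $u\in\B_{R_r}$. By (F1) there is an orthogonal decomposition
$$
u=Gv+A+\nabla f,\qquad v\in\R^n,\quad A\in X(R_0),\quad f\in H_0^1(R_0),
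$$
with $A$ orthogonal to all curl-free elements of $X(R_0)$. By (F1) and (F4), $\|A\|\le C$. Applying (F3) in the cylinder of radius $1$ to $A$ times a cut-off function of $x'$, we get $\|A\|_{H^1(Z_i)}\le C$. It remains to prove that
\begin{equation}\label{toprove}
|v|\le\sqrt\mu+C,\qquad\|\nabla f\|\le C .
\end{equation}

On the base of $Z_i$ consider the voltage
$$
\phi(x')=\int_0^1u_3\,dx_3=v_i+\int_0^1A_3\,dx_3 .
$$
It vanishes for $\rho<r$. For fields in $C_c^\infty(R_r)^3$ and $l=1,2$ we have $\partial_l\phi=\int_0^1(\partial_lu_3-\partial_3u_l)\,dx_3$. By density, $\|\nabla\phi\|\le\|\curl u\|_{L^2(Z_i)}$. Radial integration and the Cauchy--Schwarz inequality bound the mean of $\phi$ over any circle $\{\rho=\text{const}\le1/2\}$, hence over the whole base, by $\sqrt\mu\,\|\nabla\phi\|$. Thus $|v_i|\le\sqrt\mu\,\|\curl u\|_{L^2(Z_i)}+C$. The $Z_i$ are disjoint, so the first bound in \eqref{toprove} follows.

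The field $\nabla f=u-Gv-A$ is orthogonal to $\nabla H_0^1(R_r)$. So $\|\nabla f\|\le\|\nabla\tilde f\|$ for every $\tilde f\in H_0^1(R_0)$ that equals $f$ on the wires. On $W_i$ we have $\nabla f=-Gv-A$, and \eqref{log} gives
$$
\|\nabla f\|^2_{L^2(W_i)}\le Cr^2(|v|^2+\mu)\le Cr^2\mu .
$$
Let $f_i(x_3)$ be the mean of $f$ over the cross-section of $W_i$. Then $f_i\in H_0^1(0,1)$ and $\|f_i\|^2_{H^1}\le C\mu$. Extend $f-f_i$ in the variable $x'$ from $\{\rho<r\}$ to a function $f_i^\sharp$ supported in $\{\rho\le2r\}$, by rescaling a fixed extension operator that is bounded in $L^2$ and in $H^1$. As $f-f_i$ has zero mean on the cross-sections, $\|\nabla f_i^\sharp\|\le C\|\nabla f\|_{L^2(W_i)}$. The function $\tilde f=\sum_i(\theta_if_i+f_i^\sharp)$ lies in $H_0^1(R_0)$ and equals $f$ on the wires. By \eqref{theta}, $\|\nabla\tilde f\|^2\le C+Cr^2\mu\le C$. This proves \eqref{toprove}.

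\emph{Step 3: rescaling.} By Step 2 and \eqref{support}, $\mu^{-1}S_{R_r}\to GG^*$ in norm as $r\to0$, uniformly in $M$. A dilation by $\tau$ multiplies $S_{R_r}$ by $\tau^2$, up to the unitary change of variables. We take $\tau^2=b\sigma/\mu$, and transport $Q$, $R_r$, $\Phi_M$ and $J_M$ by this dilation. As $r\to0$ we have $\tau\to0$, while $|\partial R_r|$ stays bounded. In view of \eqref{GG}, all the assertions hold for small $r$.
\end{proof}

\begin{Lem}\label{lem:pert}
Let $\Omega$ be a finite disjoint union of cavities, and let $\Phi_p$ be a family of deformations.
\begin{itemize}
\item[(a)] The map $p\mapsto S_{\Phi_p(\Omega)}$ is norm continuous.
\item[(b)] Suppose that the closures of the components of $\Omega$ meet only at points $z_1,\dots,z_q$. Suppose that, in a fixed neighbourhood of each $z_i$, all $\Phi_p$ are the identity and $\Omega$ is the union of two convex sets with $z_i$ on their boundaries. If $\Omega_\delta=\Omega\cup\bigcup_iB(z_i,\delta)$ is a cavity for small $\delta$, then $S_{\Phi_p(\Omega_\delta)}\to S_{\Phi_p(\Omega)}$ in norm as $\delta\to0$, uniformly in $p$.
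\item[(c)] If $\Omega$ is a cavity, there are smooth cavities $\Omega_k$ of the same genus such that $S_{\Phi_p(\Omega_k)}\to S_{\Phi_p(\Omega)}$ in norm, and the volume and perimeter of $\Phi_p(\Omega_k)$ tend to those of $\Phi_p(\Omega)$, all uniformly in $p$.
\end{itemize}
\end{Lem}

\begin{proof}
Write $\Omega_k\to\Omega$ if $\B_{\Omega_k}\to\B_\Omega$ in the Hausdorff distance. This holds if, along every subsequence, the following two conditions are satisfied:
\begin{itemize}
\item[(i)] any $L^2$-bounded sequence $u_k\in\B_{\Omega_k}$ has a subsequence converging in $L^2$ to an element of $\B_\Omega$;
\item[(ii)] any element of $\B_\Omega$ is the limit of a sequence $u_k\in\B_{\Omega_k}$.
\end{itemize}
Indeed, (i) excludes $\|u_k\|\to\infty$, since $u_k/\|u_k\|$ would then accumulate at a non-zero curl-free element of $X(\Omega)$.

(a) We prove a stronger statement: if $\Omega_k\to\Omega$ and the diffeomorphisms $\Psi_k$ tend to the identity in $C^1$, then $\Psi_k(\Omega_k)\to\Omega$. The operators $T_k=T_{\Psi_k}$ tend strongly to $\Id$, hence uniformly on the relatively compact set $\bigcup_k\B_{\Omega_k}$. Also $\|T_k^*T_k-\Id\|\to0$, which gives $\|\Pi_{\Psi_k(\Omega_k)}T_ku\|\le o(1)\|u\|$ for $u\in X(\Omega_k)$. Finally, by (F4), $(\Id-\Pi_{\Psi_k(\Omega_k)})T_k$ maps $X(\Omega_k)$ bijectively onto $X(\Psi_k(\Omega_k))$ and changes $\|\curl u\|$ by a factor $1+o(1)$. The statement follows.

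Taking $\Psi_k=\Phi_{p_k}\circ\Phi_p^{-1}$ with $p_k\to p$ proves (a). Since the parameter space is compact, it also shows that in (b) and (c) it suffices to prove convergence of the sets $\B$ for each fixed $p$.

(b) Replacing $\Omega$ by $\Phi_p(\Omega)$, we may assume $\Phi_p=\Id$. We first note that if an open set $O\subset B(0,a)$ is star-shaped with respect to $0\in O$, then
\begin{equation}\label{star}
\|w\|\le a\big(\|\curl w\|+\|\dv w\|_{L^2(O)}\big),\qquad w\in H_0(\curl,O)\cap H(\dv,O).
\end{equation}
Indeed, for $w\in C_c^\infty(O)^3$ the function $f(x)=-\int_1^\infty w(tx)\cdot x\,dt$ is bounded, has compact support in $O$ and satisfies $|\nabla f|\le C/|x|$. So $f\in H_0^1(O)$, and differentiation gives
$$
(w-\nabla f)(x)=\int_1^\infty t\,x\times(\curl w)(tx)\,dt .
$$
For a unit vector $e$ this yields $s|(w-\nabla f)(se)|\le\int_0^at|\curl w(te)|\,dt$. Squaring and integrating, we find $\|(\Id-\Pi_O)w\|\le a\|\curl w\|$, which extends by density. The Friedrichs inequality gives $\|\Pi_Ow\|\le a\|\dv w\|_{L^2(O)}$, and \eqref{star} follows.

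Let $u_\delta\in\B_{\Omega_\delta}$ be bounded, and let $u$ be a weak limit as $\delta\to0$. By (F1) and a cut-off, the convergence is strong outside any neighbourhood of the points $z_i$. For small $a$, the set $\Omega_\delta\cap B(z_i,2a)$ is star-shaped with respect to $z_i$. Applying \eqref{star} there to $u_\delta$ times a cut-off function, we obtain
$$
\limsup_{\delta\to0}\|u_\delta\|_{L^2(B(z_i,a))}\le C\big(a+\|u\|_{L^2(B(z_i,2a)\setminus B(z_i,a))}\big).
$$
The right-hand side tends to zero with $a$, so $u_\delta\to u$ strongly.

Clearly $\dv u=0$ in $\Omega$ and $\|\curl u\|\le1$. For a component $D$ of $\Omega$, the distribution $\curl(1_Du)-1_D\curl u$ lies in $H^{-1}(\R^3)^3$ and is supported in a finite set, so it vanishes. By (F1), $u\in\B_\Omega$, which proves (i). Points have zero capacity, so $\bigcap_\delta H_0^1(\Omega_\delta)=H_0^1(\Omega)$ and $\Pi_{\Omega_\delta}\to\Pi_\Omega$ strongly. For $u\in\B_\Omega$, the fields $(\Id-\Pi_{\Omega_\delta})u$ give (ii).

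(c) By \cite[Thm.~1.12]{verchota}, $\Omega$ is exhausted by smooth domains $\Omega_k\subset\Omega$ with the following properties. Each $\partial\Omega_k$ is homeomorphic to $\partial\Omega$. In each of finitely many coordinate cylinders covering $\partial\Omega$, the two boundaries are graphs of functions $\varphi_k$ and $\varphi$, with $\varphi_k\to\varphi$ uniformly and $\nabla\varphi_k\to\nabla\varphi$ boundedly almost everywhere. This gives the convergence of volumes and perimeters.

Put $\Pi_k=\Pi_{\Phi_p(\Omega_k)}$. By exhaustion, $\Pi_k\to\Pi_{\Phi_p(\Omega)}$ strongly, and (ii) follows from the density of $C_c^\infty$ in $H_0(\curl)$.

To check (i), split $u_k$ by a partition of unity. Pull each boundary piece back to a fixed half-cylinder by the map $x\mapsto\Phi_p(x',x_3+\varphi_k(x'))$. These maps are uniformly bi-Lipschitz, and the associated operators in (F4) converge strongly, by dominated convergence. On the fixed half-cylinder, (F1) writes the pulled-back fields as a relatively compact sequence plus gradients of $H_0^1$ functions. The interior piece is treated in the same way on a fixed smooth subdomain. Pushing forward and summing, we get $u_k=A_k+\nabla f_k$, with $(A_k)$ relatively compact in $L^2$ and $f_k\in H_0^1(\Phi_p(\Omega_k))$. Hence $u_k=(\Id-\Pi_k)A_k$ has a convergent subsequence. Its limit is divergence free in $\Phi_p(\Omega)$, and it lies in $\B_{\Phi_p(\Omega)}$ because $\Omega_k\subset\Omega$.
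\end{proof}

\end{document}
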